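# A Queueing Analysis of Leader Rotation in IBFT Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of the $n$ validators in Istanbul BFT (IBFT) processes $2n+1$ messages per block. Bottleneck analysis therefore puts the consensus time at $2n+1$ mean processing times. But processing times are random, so validators drift apart and queues run empty. How much time is lost? And can the loss overtake the estimate itself?

This paper answers both questions for $n=3f+1$ FIFO validators with i.i.d. processing times $X$ of mean 1, no network delay and no timeouts. If $X$ has variance $\sigma^2>0$ and an exponential moment, then round-robin or uniformly random leader rotation over $K$ validators adds $(3+o(1))\sigma^2\ln K$ per block as $K\to\infty$. A fixed leader adds only $O(1)$. For round robin over all validators and arbitrary $X$, the bottleneck estimate is asymptotically exact if and only if $x^{3/2}\Pr(X>x)\to0$. For the same schedule and a power tail of index $\alpha\in(1,3)$, $\alpha\ne2$, the loss is $\Theta(n^{(3-\alpha)/\min(\alpha,2)})$.

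## 1 Introduction

Many blockchains use a Byzantine Fault Tolerant (BFT) protocol to agree on each block. In IBFT [2], a leader proposes the block, and every validator then broadcasts two votes. A validator moves on once it has a quorum of votes. Leadership rotates from block to block.

Chan, Tay and Yen [1] model IBFT's consensus time by counting messages. If network delays are negligible and no timer expires, they get $(2n+1)/r_v$, where $r_v$ is a validator's processing rate. They note that this assumes the message queues never empty, and they check the formula by simulation.

Why should the assumption work? With light-tailed processing times, the slowest validator needs an extra time of order $\sqrt{n\ln n}$ for one block's messages. The quorum need not wait for it, but its backlog is carried into the next block. Eventually it becomes the leader, and nobody can proceed without it. How large is the resulting delay? How does it depend on the number of validators who take turns to lead?

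A validator may also pause occasionally for a long time. How heavy can the tail of the processing time be before counting messages gives the wrong answer?

We study these questions in the same setting, with FIFO queues and i.i.d. processing times. There are three contributions:

1. For light tails, the leading term of the error in the bottleneck formula, which is logarithmic in the number of leaders (Theorem 1).
2. For round robin over all validators, a necessary and sufficient condition for the formula to be asymptotically exact (Theorem 2(a)).
3. For the same schedule, the order of the error for power tails with index in $(1,3)$ other than 2 (Theorem 2(b)).

Sec. 2 reviews related work. Sec. 3 defines the model and proves the inequalities that drive the analysis. Sec. 4 applies them to light tails, and Sec. 5 to heavy tails. Sec. 6 concludes. The Appendix states the standard probability facts (F1)–(F5) that we use.

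## 2 Related Work

IBFT descends from PBFT [3], whose leader stays in place until it is suspected. Bottleneck analyses of such protocols [1, 5] give simple formulas, but no bound on the time lost to idling. Ma et al. [6] model PBFT with a Markov chain and solve it by matrix-geometric methods.

Other models focus on message delays. Fujihara [7] describes block time by a sum of independent Gumbel variables. Müller and Reiffers-Masson [8] describe quorum time by an order statistic, holding the set of caught-up peers fixed in their analysis. Neither carries a validator's backlog from one block to the next, which is the effect studied here.

The closest mathematics concerns fork-join networks. Chaintreau, Baccelli and Diot [9] found a logarithmic slowdown in window-controlled multicast. Xia et al. [10] and Zeng et al. [11, 12] determine when growing networks with finite buffers keep a positive throughput, for light and heavy tails. We borrow their idea of bounding time along a critical path.

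It is also known that the largest of $K$ independent Brownian backlogs, with drift $-v$ and variance $\sigma^2$, is asymptotic to $\sigma^2\ln K/(2v)$ [13]; see also [14]. This suggests the constant in Theorem 1, once one guesses that the $f$ votes beyond a quorum act as a buffer.

Those results assume a precedence graph that is fixed in advance, and IBFT has none. Its quorums depend on the processing times, and late votes from old blocks interleave with current ones. Most of our work lies in controlling these two effects.

## 3 Preliminaries

Sec. 3.1 describes the protocol and Sec. 3.2 defines the performance measure. Sec. 3.3 and Sec. 3.4 prove the key inequalities for upper and lower bounds.

### 3.1 IBFT Protocol

#### 3.1.1 Terminology and Notation (Protocol)

There are $n$ working validators. A quorum has size $q$, and the *slack* is $s=n-q$. We assume $\beta_0n\le s<n/3$ for a fixed $\beta_0>0$, so $q>2n/3$ and $s<q/2$. The *standard configuration* is $n=3f+1$, $q=2f+1$, $s=f$.

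A broadcast instantly joins the FIFO queue of every validator, including the sender. Simultaneous broadcasts are ordered by sender. Every message must be processed, even if it is no longer needed. Processing times are i.i.d. copies of $X>0$, where $EX=1$ and the law of $X$ does not depend on $n$. No timer expires.

The PRE-PREPARE for instance 1 is broadcast at time 0. In instance $k$, a validator acts as follows:

- After processing the PRE-PREPARE, it broadcasts a PREPARE.
- After processing the $q$th PREPARE, it broadcasts a COMMIT.
- After processing the $q$th COMMIT, it decides. If it is the next leader $\lambda(k)$, it broadcasts the PRE-PREPARE for instance $k+1$.

The *schedule* $\lambda(1),\lambda(2),\dots$ is independent of the processing times and takes values in a fixed *pool* of $K\le n$ validators. A *round-robin* schedule cycles through the pool. A *uniform* schedule samples it independently and uniformly.

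Throughout, $n$ is large. Positive constants $c,c'$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on $\beta_0$, the law of $X$ and parameters declared fixed.

#### 3.1.2 Terminology and Notation (Message Log)

All validators see the same sequence of messages, which we call the *log*. Let $a(m)$ be the broadcast time of the entry at position $m$. Validator $i$ spends $X_{i,m}$ on this entry and finishes it at time $t_i(m)$. Write $S_i[l,m]=\sum_{p=l}^m(X_{i,p}-1)$. Unrolling $t_i(m)=\max\{t_i(m-1),a(m)\}+X_{i,m}$, with $t_i(0)=0$, gives
$$t_i(m)=\max_{l\le m}\{a(l)+(m-l+1)+S_i[l,m]\}.\tag{1}$$

Let $A_k<B_k<C_k$ be the positions of the PRE-PREPARE, the $q$th PREPARE and the $q$th COMMIT of instance $k$. We call $A_1,B_1,A_2,B_2,\dots$ the *markers*. Validator $i$ broadcasts its *vote* for marker $M$ at time $t_i(M)$. If $M<M'$ are consecutive markers, then $(M,M']$ contains at least $q$ votes for $M$. In particular, $M'-M\ge q$. Similarly, $C_{k+1}-C_k\ge2q$.

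Let $\mathcal F_m$ be generated by the schedule and all $X_{i,l}$ with $l\le m$. Entry $m+1$ is the earliest message that is triggered by the first $m$ entries and is not among them. It is therefore $\mathcal F_m$-measurable. Hence $k(l)=\min\{k:C_k\ge l\}$ is $\mathcal F_{l-1}$-measurable.

### 3.2 Performance

The consensus time $ET$ is any limit point of $E\,a(A_k)/k$ as $k\to\infty$. Our bounds hold for all limit points. The *excess* over the bottleneck formula is
$$\delta=ET-(2n+1).$$

We track it through the *delay* $b(m)=a(m)-m$. Since $a$ is nondecreasing, $b(m)\ge b(l)-(m-l)$ for $l\le m$. Since $a(A_{k+1})=t_{\lambda(k)}(C_k)$, Eqn. (1) gives
$$b(A_{k+1})\ge b(p)+S_{\lambda(k)}[p,C_k]-(A_{k+1}-C_k)\qquad(p\le C_k).\tag{2}$$

**Lemma 1.** *We have $\delta\ge0$. If $\limsup Eb(m)/m\le u$, then $\delta\le(2n+1)u$. If $\liminf b(m)/m\ge u$ almost surely, then $\delta\ge(2n+1)u$.*

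*Proof.* An instance has $2n+1$ messages, so $A_{k+1}\le(2n+1)k+1$. This gives the upper bound.

For fixed $n$, the strong law gives $\omega(m):=\max_i\max_{l\le p\le m}|S_i[l,p]|=o(m)$. By Eqn. (1), $t_j(p)<t_i(m)$ for all $i,j$ whenever $p<m-2\omega(m)$. Some validator has $t_i(B_k)\le a(C_k)$, so every vote for a marker before $B_k-2\omega(B_k)$ precedes $C_k$.

Thus $C_k$ and $A_{k+1}$ are both $(2n+1)k-o(k)$. Also $a(A_{k+1})\ge C_k-\omega(C_k)$ by Eqn. (1). Both lower bounds now follow from Fatou's lemma. ∎

### 3.3 Key Inequality for Upper Bounds

We compare the validators with $n$ independent queues, each receiving a message every $1+v$ time units. Fix $v>0$ and integers $0\le h\le n/20$ and $0\le s'\le s$. Put $Z_i[l,p]=S_i[l,p]-v(p-l+1)$ and
$$W_i(p)=\max\Big\{0,\max_{l\le p}Z_i[l,p]\Big\},\qquad W_i^h(p)=\max_{l\le p}\big(Z_i[l,p]-h\mathbf 1\{l>p-h\}\big)\le W_i(p).$$
Let $W_*(p)$ be the $(q+s')$th smallest $W_i(p)$. Call $p$ *typical* if

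- $W_*(p)\le n/4$, and
- for every $1\le j\le n/2$, at least $j$ validators have $W_i^h(p)\le j-1$.

Let $d=s'-h$. Define $\Gamma(N)$ as the maximum of $\sum(Z_{\lambda(k)}[l,C_k]-d)$ over all families, possibly empty, of disjoint intervals $[l,C_k]\subset[1,N]$.

**Lemma 2.** *For every $N$,*
$$b(N)\le vN+h+\Gamma(N)+\sum_{p\le N,\ p\text{ atypical}}(h+W_*(p)).$$

*Proof.* Let $\mu(l)=0$ if $M<l\le M+q/2$ for some marker $M$, and $\mu(l)=h$ otherwise. Put $\phi(l)=a(l)-(1+v)l+\mu(l)$ and $\Phi(m)=\max_{l\le m}\phi(l)$. By Eqn. (1),
$$t_i(p)\le(1+v)(p+1)+\max_{l\le p}\{\Phi(l)-\mu(l)+Z_i[l,p]\}.\tag{3}$$
If $M$ is a marker, then $\mu=h$ on $(M-h,M]$. Hence
$$t_i(M)\le(1+v)(M+1)+\Phi(M)+W_i^h(M).$$

Take $m\ge2$, and let $M$ be the last marker before $m$. There are three cases.

*Case 1: $j=m-M\le q/2$.* Fewer than $j$ votes for $M$ precede $m$, so $a(m)$ is at most the $j$th smallest $t_i(M)$. Thus $\phi(m)\le\Phi(M)$ if $M$ is typical, and $\phi(m)\le\Phi(M)+W_*(M)$ always.

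*Case 2: $m-M>q/2$, and fewer than $q+s'$ votes for $M$ precede $m$.* In the same way, $\phi(m)\le\Phi(M)+W_*(M)+h-(q/2-1)$. This is at most $\Phi(M)$ if $M$ is typical.

*Case 3: at least $q+s'$ votes for $M$ precede $m$.* Then $M=B_k$ for some $k$, and $C_k+s'<m\le A_{k+1}$. So $a(m)\le t_{\lambda(k)}(C_k)$, and Eqn. (3) gives $\phi(m)\le\Phi(l)+Z_{\lambda(k)}[l,C_k]-d$ for some $l\le C_k$.

Since $\Phi(1)\le h$, induction gives
$$\Phi(m)\le h+\Gamma(m-1)+\sum_{p<m,\ p\text{ atypical}}(h+W_*(p)).$$
Finally, $b(N)\le vN+\Phi(N)$. ∎

The comparison queues are independent. By the Hoeffding and Chernoff bounds, $p$ is atypical with probability at most $\exp(-n^{c'})$ provided that
$$n\Pr(W_i(p)\le n/4)\ge q+s'+n^{2/3},\tag{4}$$
$$n\Pr(W_i^h(p)\le j-1)\ge\max\{3j/2,\,n^c\}\qquad(1\le j\le n/2).\tag{5}$$
Suppose these hold for all $p>h$, and $EW_*(p)^2$ is bounded by a polynomial in $n$. Then Cauchy–Schwarz and Lemmas 1 and 2 give
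$$\delta\le(2n+1)\Big(v+\limsup_{N\to\infty}\frac{E\Gamma(N)}N\Big)+o(1).\tag{6}$$

### 3.4 Key Inequalities for Lower Bounds

A slow leader need not make the others idle, because they can process late votes while they wait. We show that late votes cannot fill all the waiting time.

Call $i$'s vote for a marker $M>q$ *hasty* if $X_{i,M-q+1}+\dots+X_{i,M}<3q/4$. A vote that is not hasty is sent at least $3q/4$ after any previous vote by the same validator.

For $U\ge n$, call an interval $J$ of positions *$U$-regular* if it contains no hasty vote and, for all $p\le p'$ in $J$, more than $s$ validators have $S_i[p,p']\ge-U$.

**Lemma 3.** *Let $p\le p'$ lie in a $U$-regular interval. If no marker lies strictly between them, then*
$$p'-p\le6n+2\,(b(p')-b(p)).\tag{7}$$
*In all cases,*
$$b(p')\ge b(p)-10U.\tag{8}$$

*Proof.* For Eqn. (7), let $M$ be the last marker at or before $p$. The entries in $(p,p']$ include at most one PRE-PREPARE and at most $n$ votes for $M$. The rest are votes for earlier markers.

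By position $M$, at least $q$ validators have voted for all earlier markers. So the remaining entries come from at most $s$ validators, and
$$p'-p\le n+1+s\Big(1+\frac{a(p')-a(p)}{3q/4}\Big)\le2n+\tfrac23\,(a(p')-a(p)).$$
This rearranges to Eqn. (7).

For Eqn. (8), cut $[p,p']$ at its markers and write $D(m)=b(p)-b(m)$. By Eqn. (7), $D$ grows by at most $3n$ over each piece.

Let $M<M'$ be consecutive markers in $[p,p']$. At least $q$ validators have $t_i(M)\le a(M')$, and one of them has $S_i[p,M]\ge-U$. Eqn. (1) then gives $D(M')\le U+(M'-M)$. With Eqn. (7), this yields $3D(M')\le2D(M)+7U$.

By induction, $D\le7U$ at every marker in $[p,p']$. The last piece adds at most $3n$. ∎

By *density* we mean upper asymptotic density in the log, for fixed $n$. Statements about densities hold almost surely. We use three observations.

**(D1)** If events $\mathcal E_l\in\mathcal F_{l+H}$ satisfy $\Pr(\mathcal E_l\mid\mathcal F_{l-1})\le u$, then they occur with density at most $u$. To see this, apply the martingale strong law in each residue class modulo $H+1$.

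**(D2)** Hasty votes have density at most $e^{-cn}$. Each corresponds to a distinct pair $(i,M)$, with $M$ earlier in the log, for which a sum of $q$ processing times is below $3q/4$. Since $X>0$, a given such sum is that small with probability at most $e^{-cq}$.

**(D3)** If $\liminf_N\frac1N\sum_{l\le N}(b(l+H)-b(l))\ge u$, then $\delta\ge(2n+1)u/H$. The sum telescopes, and $b(l)\le b(m)+m-l$ for $l\le m$, so Lemma 1 applies. The same holds if $b(l)$ is replaced by the maximum of $b$ over a window of fixed length starting at $l$.

## 4 Light-Tailed Processing Time

**Theorem 1.** *Suppose $Ee^{\theta X}<\infty$ for some $\theta>0$, and $\sigma^2=\operatorname{Var}X>0$.*

*(a) For every schedule with a pool of size $K\ge3$,*
$$0\le\delta\le\frac ns\,\sigma^2(\ln K+\ln\ln K)+O(1).$$
*In particular, $\delta=O(1)$ for a fixed leader.*

*(b) For a round-robin or uniform schedule, as $K\to\infty$ and uniformly in $n\ge K$,*
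$$\delta=(1+o(1))\,\frac ns\,\sigma^2\ln K.$$

### 4.1 Upper Bound

A small pool is contained in a larger one, so we may assume $K$ exceeds a large constant. Set $\theta=(\ln K+\ln\ln K)/s$, so $\theta n\ge3\ln K\ge10$. Define $v$ by $Ee^{\theta(X-1-v)}=1$, so $v=\sigma^2\theta/2+O(\theta^2)$. Take
$$h=\lfloor\sqrt n\rfloor,\qquad s'=s-\lceil ne^{-\theta n/4}+n^{2/3}\rceil.$$

*The quorums.* By (F1), $\Pr(W_i(p)>y)\le e^{-\theta y}$. This gives Eqn. (4) and the moment condition. By concavity, it also gives $n\Pr(W_i(p)\le j-1)\ge3j/2$ for $5\le j\le n/2$.

Next, $W_i^h(p)\le0$ whenever
$$W_i(p-h)\le\sqrt h,\qquad Z_i[p-h+1,p]\le-\sqrt h,\qquad\max_{p-h<l\le p}Z_i[l,p]\le h.$$
The first event has probability at least $1-e^{-\theta\sqrt h}\ge cn^{-3/4}$. It is independent of the other two, whose joint probability is at least $c$ by the central limit theorem and Kolmogorov's inequality. Hence $n\Pr(W_i^h(p)\le0)\ge cn^{1/4}$, which completes Eqn. (5).

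*The leaders.* Fix a pool member $i$ and let $\zeta_m=X_{i,m}-1-v$. Define a queue with capacity $d$, and its overflow, by $V_0=0$ and
$$V_m=\min\{d,(V_{m-1}+\zeta_m)^+\},\qquad R_m=(V_{m-1}+\zeta_m-d)^+.$$
Then $Z_i[l,p]-d\le R_l+\dots+R_p$. So $i$ contributes at most $\sum_{m\le N}R_m$ to $\Gamma(N)$.

Let $F(x)=e^{\theta x}-1-\theta x$. Our choice of $v$ gives $EF(x+\zeta_m)=F(x)+\theta v$. Since $F$ is convex with minimum $F(0)=0$,
$$F(V_m)\le F(V_{m-1}+\zeta_m)-F'(d)R_m.$$
Taking expectations and summing gives $E\sum_{m\le N}R_m\le Nv/(e^{\theta d}-1)$.

Now $\theta(s-d)=O((K^{-3/4}+n^{-1/3})\ln K)=O(1)$, so $e^{\theta d}\ge cK\ln K$. Summing over the pool gives $E\Gamma(N)/N=O(v/\ln K)$. Eqn. (6) yields $\delta\le n\sigma^2\theta+O(1)$, which is part (a). ∎

### 4.2 Lower Bound

It suffices to consider a sequence of systems with $K\to\infty$ and $s/n\to\beta$. A statement holds for *most* $l$ if its exceptions have density $o(1)$.

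We have $\Pr(S_i[p,p']\ge-n)\ge0.4$ for all $p\le p'$. This is trivial for lengths up to $n$, and follows from the central limit theorem for greater lengths. By Hoeffding's inequality, (D1) and (D2), the interval $[l,l+n^2]$ is $n$-regular except for a set of $l$ with density $e^{-cn}$. We call the other $l$ *regular*.

The proof first finds a slow leader. It then shows that most validators often catch up, and deduces that few late votes can hide the slow leader's delay.

#### 4.2.1 Finding a Slow Leader

**Lemma 4.** *Fix $x>0$, $g\ge1$ and $\eta>x^2/(2\sigma^2)$, and let $H=\lceil\eta n^2/\ln K\rceil$. There is a fixed $\varepsilon\in(0,1/2)$ such that, with $I_l=[l,l+\lfloor\varepsilon H\rfloor]$, the following holds for most $l$.*

*If $p\in I_l$ and $b\le b(p)+gn$ throughout $I_{l+H}$, then some $k$ satisfies*
$$[A_k,A_{k+1}]\subset I_{l+H},\qquad A_{k+1}-C_k\le28gn,\qquad S_{\lambda(k)}[p,C_k]\ge xn.$$

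*Proof.* Call $i$ *slow* if $S_i[p,p']\ge xn$ for all $p\in I_l$ and $p'\in I_{l+H}$. Choose $\varepsilon$ so that
$$\frac{(x+2\varepsilon)^2}{2\sigma^2(1-\varepsilon)\eta}<1-2\varepsilon.$$
By (F3), the sum over the positions between the two intervals is at least $(x+2\varepsilon)n$ with probability at least $K^{2\varepsilon-1}$. Since $H=o(n^2)$, all sums within the two intervals exceed $-\varepsilon n$ with probability $1-o(1)$. So each validator is slow with probability at least $K^{\varepsilon-1}$, independently of the others and of $\mathcal F_{l-1}$.

Starting from $k(l)$, divide the instances into groups of $w=\lfloor\varepsilon H/(200gn)\rfloor$. Only the first $O(1)$ groups can have some $C_k\le l+2H$. Call a group *rich* if $\lambda$ takes at least $\min(w,K)/10$ distinct values on it. Note that $\min(w,K)\ge cK/\ln K$.

With round robin, every group is rich. With a uniform schedule, a given run of $w$ instances fails to be rich with probability at most $2^w10^{-0.9w}\le2^{-w}$. The $l$ for which such a run has its first $C_k$ in $[l,l+2H]$ then have density at most $(2H+1)2^{-w}=o(1)$.

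Given $\mathcal F_{l-1}$, a rich group has no slow leader with probability at most $\exp(-cK^\varepsilon/\ln K)$. By (D1), for most $l$, every group with some $C_k\le l+2H$ has a slow leader.

Take such an $l$ that is also regular. The markers cut $I_{l+H}$ into pieces. By the hypothesis and Lemma 3, each piece has length at most $6n+2(gn+10n)\le28gn$. So $I_{l+H}$ contains $2w$ consecutive complete instances, and hence a whole group. Choose $k$ in that group with $\lambda(k)$ slow. ∎

#### 4.2.2 Most Validators Catch Up

Say that $i$ *restarts* at $p$ if $t_i(p-1)\le a(p)$. If $p$ is its last restart at or before $m$, then the maximum in Eqn. (1) is attained at $l=p$.

**Lemma 5.** *Fix $g\ge1$. There is $H_1=O(n^2/\ln K)$ such that, outside a set of $l$ with density at most $11/\sqrt g$, all but $n/\sqrt g$ validators restart in $(l,l+H_1]$.*

*Proof.* Apply Lemma 4 with $g+10$ in place of $g$, with $x=30(g+10)$ and $p=l$. By Eqn. (2), its conclusion would contradict its hypothesis. So, for most $l$, $b$ exceeds $b(l)+(g+10)n$ somewhere in $I_{l+H}$. With $H_1=2H$, Eqn. (8) gives
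$$b(l+H_1)\ge b(l)+gn\quad\text{for most }l.\tag{9}$$

Fix $i$ and let $Y(l)=t_i(l)-a(l)\ge0$. Let $\Omega(l)$ be the largest $|S_i[p,p']|$ within $(l,l+H_1]$. Its average over $l$ converges to its mean, which is $O(\sqrt{H_1})=o(n)$.

If $i$ does not restart in $(l,l+H_1]$, then
$$Y(l+H_1)-Y(l)\le\Omega(l)+b(l)-b(l+H_1).$$
If its last restart there is at $p$, then
$$Y(l+H_1)\le\Omega(l)+1+b(p)-b(l+H_1).$$
Thus $Y(l+H_1)-Y(l)-\Omega(l)-1$ is always at most $H_1$. It is at most $10n$ for regular $l$. It is at most $-gn$ if Eqn. (9) holds and $i$ does not restart.

The sums $\sum_{l\le N}(Y(l+H_1)-Y(l))$ telescope, so they are bounded below. Hence the $l$ without a restart have density at most $10/g+o(1)$. Sum over $i$ and apply Markov's inequality. ∎

#### 4.2.3 The Constant

Fix $\gamma>0$, $x=2\beta+\gamma$ and $\eta>x^2/(2\sigma^2)$. Take $H$ and $I_l$ from Lemma 4 with $g=1$. Then fix a large $g$ with $158/\sqrt g<\min(\gamma,1)$, and take $H_1$ from Lemma 5.

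Call a validator *steady* at $l$ if it restarts in $(l-H_1,l]$ and has $|S_i[p,p']|<q/2$ throughout $[l-H_1,l+2H]$. The second condition fails with probability $o(1)$. So, outside a set of density $12/\sqrt g$, the position $l$ is regular, satisfies Lemma 4, and has at most $2n/\sqrt g$ unsteady validators.

Let $b^*(l)=\max_{I_l}b$. We claim that, for such $l$,
$$b^*(l+H)\ge b^*(l)+s.\tag{10}$$
Suppose not. Let $p\in I_l$ attain $b^*(l)$, and take $k$ from Lemma 4.

Among the $q$ validators with $t_i(B_k)\le a(C_k)$, choose a steady one, $i$. Let $j$ be any steady validator, and let $p'$ be its last restart at or before $A_k$. Since $B_k-A_k\ge q$,
$$\begin{aligned}t_j(A_k)&=a(p')+(A_k-p'+1)+S_j[p',A_k]\\&<a(p')+(B_k-p'+1)+S_i[p',B_k]\le t_i(B_k)\le a(C_k).\end{aligned}$$
So $(C_k,A_{k+1}]$ consists of one PRE-PREPARE, at most $s$ votes for $B_k$, and older votes from unsteady validators only.

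By Eqn. (8) and our supposition, $b(A_{k+1})-b(C_k)\le11n$. Hence $a(A_{k+1})-a(C_k)\le39n$. A validator's votes in this interval are more than $n/2$ apart in time, so it sends at most 79 of them. Therefore
$$A_{k+1}-C_k\le s+1+158n/\sqrt g.$$
Eqn. (2) now gives $b(A_{k+1})>b(p)+s$ for large $K$. This contradiction proves Eqn. (10).

For the remaining $l$, the increment $b^*(l+H)-b^*(l)$ is at least $-10n$ if $l$ is regular, and at least $-H$ otherwise. By (D3),
$$\liminf\frac\delta{\ln K}\ge\frac2\eta\Big(\beta-\frac{132}{\sqrt g}\Big).$$
Let $g\to\infty$, then $\eta\downarrow x^2/(2\sigma^2)$, then $\gamma\downarrow0$. The right side tends to $\sigma^2/\beta$. With part (a), this proves part (b). ∎

**Analysis (light tails).** Return to the units of [1], with processing rate $r_v$ and processing-time variance $\sigma_v^2$. For the standard configuration with every validator in the pool,
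$$ET=\frac{2n+1}{r_v}+(3+o(1))\,r_v\sigma_v^2\ln n.$$
The error is far below the $\sqrt{n\ln n}$ spread created by one block. This supports the bottleneck formula. It also supports, in the fault-free case, the replacement in [1] of round robin by random leaders.

Now suppose $n_f\le(1-c)f$ of the $3f+1$ validators have crashed and are outside the pool. The factor 3 becomes $(3f+1-n_f)/(f-n_f)$. Such crashes reduce the message count but raise the cost of rotation.

## 5 Heavy-Tailed Processing Time

**Theorem 2.** *Consider the standard configuration as $n\to\infty$. In (a) and (b), the schedule is round robin with $K=n$.*

*(a) $ET/(2n+1)\to1$ if and only if $x^{3/2}\Pr(X>x)\to0$ as $x\to\infty$.*

*(b) If $\Pr(X>x)=\Theta(x^{-\alpha})$, then*
$$\delta=\begin{cases}\Theta(n^{3/\alpha-1}),&1<\alpha<2,\\ \Theta(n^{(3-\alpha)/2}),&2<\alpha<3.\end{cases}$$

*(c) If $K$ is bounded and $\Pr(X>x)=O(x^{-\alpha})$ for some $\alpha>1$, then $ET/(2n+1)\to1$ for every schedule.*

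Below, $\Omega_y=\max_{1\le l\le p\le y}|S_i[l,p]|$.

### 5.1 Upper Bound

Suppose $\Pr(X>x)\le Lx^{-\alpha}$ for all large $x$. If $1<\alpha<2$, let $v$ be either a constant or $n^{3/\alpha-2}$. If $2<\alpha<3$, let $v=n^{(1-\alpha)/2}$. In every case, $vn$ and $vn^{\alpha-1}$ are at least $n^c$. Take $h=0$ and $s'=\lfloor s/2\rfloor$.

*A tail estimate.* For any fixed $c>0$ and large $n$,
$$\Pr(\Omega_{2y}>z)=O(Lyz^{-\alpha})\qquad\text{for }z\ge c(vy+n).\tag{11}$$

If $\alpha<2$, this holds for all large $z$, with a constant depending only on $\alpha$. To see this, truncate the processing times at $z$. The truncation changes one of them with probability at most $2Lyz^{-\alpha}$. It shifts the total mean by $O(Lyz^{1-\alpha})$, and Eqn. (11) is trivial if this shift exceeds $z/2$. Otherwise, apply Kolmogorov's inequality with $E[X^2;X\le z]=O(Lz^{2-\alpha})$.

If $\alpha>2$, the weighted AM–GM inequality gives $vy+n\ge y^{2/(1+\alpha)}$. So $y/z^2=O(z^{-(3-\alpha)/2})$, and Eqn. (11) follows from (F4) with $r$ large.

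*The quorums.* Each $W_i(p)$ is stochastically dominated by the all-time supremum $W$ of the walk with steps $X-1-v$. Summing Eqn. (11) over $y=1,2,4,\dots$ gives, for $z\ge n/10$,
$$\Pr(W>z)\le\sum_y\Pr(\Omega_y>z+vy/2)=O(z^{1-\alpha}/v).$$
Thus $\Pr(W\le n/10)\to1$, which implies Eqn. (4). Also $\Pr(W_*(p)>z)\le2^n\Pr(W>z)^{s/2}$, so $EW_*(p)^2=O(n^2)$.

By (F2), $n\Pr(W=0)\ge nv/(1+v)\ge n^c$. By (F2) again, for $j\ge2$,
$$n\Pr(W\le j-1)\ge\frac{n\Pr(W\le n/10)}{\lceil n/(10(j-1))\rceil}\ge(1-o(1))\min\{n,5(j-1)\}.$$
So Eqn. (5) holds, and Eqn. (6) applies.

*The leaders.* Classify the intervals in $\Gamma(N)$ by the power of two $y$ for which their length lies in $(y/2,y]$. Each lies in a window $(jy,(j+2)y]$. At most $3N/y$ such windows are needed, and each holds at most three disjoint intervals of this class.

A window contains at most $1+y/q$ positions $C_k$, starting with $k=k(jy+1)$. So the leaders involved belong to an $\mathcal F_{jy}$-measurable set of size at most $\min\{K,1+y/q\}$. Their processing times in the window are independent of that set.

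Each such leader contributes at most $3E(\Omega_{2y}-vy/2-s')^+$ in expectation. Integrating Eqn. (11) gives
$$\frac{E\Gamma(N)}N=O\Big(L\sum_{y=1,2,4,\dots}\min\{K,1+y/n\}\,(vy+n)^{1-\alpha}\Big).\tag{12}$$

Suppose $K=n$ and $\alpha<2$. The terms with $y\le n$ sum to $O(n^{1-\alpha}\ln n)$. The others are $O(\min\{n,y/n\}(vy)^{1-\alpha})$, a bound that rises geometrically until $y\approx n^2$ and then falls geometrically. Hence
$$\delta/n=O\big(v+Ln^{1-\alpha}\ln n+Ln^{3-2\alpha}v^{1-\alpha}\big),$$
with a constant independent of $L$ and $v$.

Taking $v=n^{3/\alpha-2}$ gives the first upper bound in (b). Under the condition in (a), take $\alpha=3/2$ with $L$ arbitrarily small and $v$ constant. Then $\limsup\delta/n=O(v+Lv^{-1/2})$. Letting $L\to0$ and then $v\to0$ proves sufficiency.

If $\alpha>2$, the sum in Eqn. (12) is $O(n^{1-\alpha}(\ln n+1/v))=O(v)$. This gives the second upper bound in (b).

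For (c), we may assume $\alpha<2$. With $K$ bounded and $v$ constant, the sum is $O(n^{1-\alpha}\ln n)$. So $\limsup\delta/n\le2v$ for every $v>0$. ∎

### 5.2 Lower Bound

Here the schedule is round robin with $K=n$.

**Lemma 6.** *Let $1\le w\le n$ be an integer and $H=100nw$. Suppose $U\ge n$, $6U\le G\le nw$ and $\Pr(\Omega_{H+1}\le U)\ge1/2$. Put $\rho=\min\{1,nw^2\Pr(X>6G)\}$. Then $\delta\ge(c\rho G-c'U)/w$, with absolute constants $c,c'$.*

*Proof.* By Hoeffding's inequality, (D1) and (D2), the interval $J=[l,l+H]$ is $U$-regular except for a set of $l$ with exponentially small density.

Consider the $w$ distinct validators $\lambda(k(l)+u)$, where $w\le u<2w$. Let $\mathcal E_l$ be the event that one of them has both

- a processing time above $6G$ in $[l,l+nw)$, and
- $S_i[p,p']\ge-U$ throughout $J$.

Both requirements are increasing in that validator's processing times. By (F5), $\Pr(\mathcal E_l\mid\mathcal F_{l-1})\ge c\rho$. A validator that meets both has $S_i[l,p]\ge6G-1-2U\ge5G$ for all $p\in[l+nw,l+H]$.

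Suppose $J$ is $U$-regular and $\mathcal E_l$ occurs. We claim that $b(l+H)-b(l)\ge G-20U$. Otherwise, Eqn. (8) gives $b(p')-b(p)<G$ for all $p\le p'$ in $J$.

If the markers cut $J$ into $\nu$ pieces, summing Eqn. (7) gives $H\le6n\nu+2G$. So $\nu>16w$, and $A_{k(l)+2w}\le l+H$. The instance $k=k(l)+u$ that witnesses $\mathcal E_l$ therefore satisfies
$$l+nw\le l+2qw\le C_k<A_{k+1}\le l+H.$$
Eqn. (7) gives $A_{k+1}-C_k\le6n+2G\le3G$. Eqn. (2) then gives $b(A_{k+1})\ge b(l)+2G$, a contradiction.

Thus $b(l+H)-b(l)\ge G\,\mathbf 1\{\mathcal E_l\}-20U$ whenever $J$ is $U$-regular. The increment is always at least $-H$. Apply (D1) to the complements of the $\mathcal E_l$, and then (D3). ∎

*Necessity in (a).* Suppose $x^{3/2}\Pr(X>x)\ge\varepsilon>0$ along a sequence $x\to\infty$. For each such $x$, take the largest $n=3f+1$ with $6n^2\le x$. Set $w=n$ and $G=n^2$, so $\rho$ is bounded away from 0. The law of large numbers allows $U=o(n^2)$. By Lemma 6, $\delta/n$ is bounded away from 0 along these $n$.

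*Part (b), $3/2\le\alpha<2$.* Set $w=n$ and $G=n^{3/\alpha}$, so $\rho\ge c$. The truncation estimate in Sec. 5.1 allows $U=O(n^{2/\alpha})$. Hence $\delta\ge cn^{3/\alpha-1}$.

*Part (b), $2<\alpha<3$.* For a constant $\Lambda\ge6$, set
$$U=n,\qquad G=\Lambda n,\qquad w=\lceil\Lambda^{\alpha/2}n^{(\alpha-1)/2}\rceil.$$
The variance is finite and $H=o(n^2)$, so Lemma 6 applies. Here $\rho$ has a positive lower bound independent of $\Lambda$. Taking $\Lambda$ large gives $\delta\ge cn^{(3-\alpha)/2}$.

*Part (b), $1<\alpha<3/2$.* Consider the $n^2q$ variables $X_{i,A_j+u}$, where $1\le i\le n$, $k\le j<k+n$ and $1\le u\le q$. They are i.i.d., because the $A_j$ are stopping times more than $q$ apart.

Validator $i$ equals $\lambda(j')$ for some $j\le j'<j+n$. It must finish entry $A_j+u$ before proposing instance $j'+1$. So $a(A_{k+2n})-a(A_k)$ is at least the maximum of these variables, whose mean is at least $cn^{3/\alpha}$. Thus $ET\ge cn^{3/\alpha-1}$, which dominates $2n+1$. This completes the proof of Theorem 2. ∎

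**Analysis (heavy tails).** The threshold has a simple interpretation. One rotation has $n$ blocks, so it should take time of order $n^2$. It involves order $n^3$ processing times, and the longest is of order $n^{3/\alpha}$. The quorum can ignore that pause only until the affected validator has to lead. The two scales meet at $\alpha=3/2$.

**HotStuff vs IBFT.** In the version of HotStuff [4] modeled in [1], a block needs at most $8n$ message services in total. Without network delay or timeouts, some validator is always busy. HotStuff's consensus time is therefore at most $8n$ of its own mean processing times, whatever the tail.

The formulas in [1] make both protocols linear in $n$, so the comparison depends on their processing rates. For a power tail with $\alpha<3/2$, Theorem 2 shows that round-robin IBFT is slower by an unbounded factor, for any fixed ratio of rates.

## 6 Conclusions

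In our model, the accuracy of the bottleneck formula for IBFT is governed by leader rotation. With light tails, a fixed leader loses a bounded time per block, while rotation over $K$ validators loses about $(n/s)\sigma^2\ln K$. With round robin over all validators, the formula fails at first order exactly when the tail is not $o(x^{-3/2})$.

Two devices may help in analyzing other protocols. Indexing processing times by log position keeps them independent, even though the order of messages is random. Also, a quorum leaves fewer than $q/2$ validators behind, so their late votes can fill only part of any long wait.

The results have limits. They are asymptotic, and we have not measured their accuracy for small $n$. For power tails with $\alpha=2$ or $\alpha\ge3$, we do not determine the order of the excess. We also omit timers, which can skip a paused leader, and network delays, which destroy the common log.

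## A Appendix

We state the standard facts used above. Let $S_y$ be a sum of $y$ independent copies of $X-1$, and let $W=\sup_{y\ge0}(S_y-vy)$, where $v>0$.

**(F1) Kingman's bound [15].** If $\theta>0$ and $Ee^{\theta(X-1-v)}=1$, then $\Pr(W>z)\le e^{-\theta z}$ for $z\ge0$.

**(F2) Waiting time near zero [15].** We have $\Pr(W=0)\ge v/(1+v)$, and $z\mapsto\Pr(W\le z)$ is subadditive on $[0,\infty)$. For the first claim, $W$ is the stationary waiting time in a queue with interarrival time $1+v$. The idle time before an arrival has mean $v$, is at most $1+v$, and is positive only if that arrival does not wait. For the second, the distribution function of $W$ is a constant multiple of the renewal function of the ascending ladder heights.

**(F3) Cramér's moderate deviations [16].** Under the hypotheses of Theorem 1, if $z/\sqrt y\to\infty$ and $z/y\to0$, then $\ln\Pr(S_y\ge z)\sim-z^2/(2\sigma^2y)$.

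**(F4) Fuk–Nagaev inequality, maximal form [17].** If $\sigma^2<\infty$, then for $z>0$ and $r\ge1$,
$$\Pr\Big(\max_{j\le y}|S_j|>z\Big)\le y\Pr(|X-1|>z/r)+2\,(e\,r\,y\,\sigma^2/z^2)^r.$$

**(F5) Harris's inequality [18].** If two events are both increasing in a family of independent real random variables, then the probability of their intersection is at least the product of their probabilities.
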